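# A Short Primal Analysis of Differentially Private Distributed Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Johansson and Shi proved an error bound for distributed dual averaging (DDA) with node sampling, Gaussian noise and a non-smooth regularizer. We prove this bound in about a page, for all parameter sequences and with a constant no larger than theirs. The proof uses one triangle inequality for the network and the quadratic growth of a strongly convex function. It needs no conjugate functions, no products of random matrices and no cited lemma. Their privacy theorem is derived from one second-moment computation, with an explicit $\delta<1$. Two examples settle how the original statements must be read.

*Keywords:* distributed optimization; dual averaging; differential privacy; empirical risk minimization.

## 1 Introduction

Let each of $n$ networked nodes hold a dataset $D_i=\{\xi_i^{(1)},\dots,\xi_i^{(q)}\}$. The nodes seek a solution $x^*$ of
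$$
\min_{x\in\mathbb R^m}\Big\{F(x):=\frac1n\sum_{i=1}^n f_i(x)+h(x)\Big\},\qquad f_i(x)=\frac1q\sum_{j=1}^q l_i(x,\xi_i^{(j)}),\tag{1}
$$
where $l_i$ is a loss and $h$ is a common regularizer. Their messages depend on the data, so differential privacy (DP) is required for every sample.

Liu, Johansson and Shi [1] treat (1) with a DDA method in which a random fraction of the nodes is active in each round and the subgradients are perturbed. Their main theorem [1, Theorem 2] bounds the objective error, and all their convergence rates and utility bounds are derived from it. A companion result [1, Theorem 1] concerns privacy. This note gives short proofs of both.

### 1.1 Related work

Dual averaging is due to Nesterov [2], and its regularized form to Xiao [3]. The authors in [4] introduced DDA. They also introduced the auxiliary sequence driven by the average dual variable and its comparison with the local iterates, both of which are used here. Later treatments follow this plan [5–8], including the closest work [1]. There it is carried out through the smoothness of a Fenchel conjugate, quoted from [6], and an expansion of the network error in matrix products.

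In online learning, it is standard to follow the minimum value of the accumulated objective [9–11], and we borrow that viewpoint. The mean-square contraction of a random gossip step comes from [12]. Recursive bounds on the disagreement are common for decentralized gradient methods, e.g., [13].

For privacy, bounding moments of the likelihood ratio is the method of [14]. Our one-round estimate is a Gaussian instance of the second-order subsampling bound in [15], and our last step is a $\chi^2$ form of the Bretagnolle–Huber inequality [16]. It is known that amplification by client sampling depends on hiding the participants [17, 18].

### 1.2 Contribution

We show that the error bound follows from a single one-step estimate: a scalar that cannot exceed $\gamma_td(x^*)$ gains, in expectation, the current suboptimality minus a small error. The tools are classical, and the simplification lies in how few are needed. Table 1 lists what is removed.

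**Table 1. Comparison of the proofs**

| Task | In [1] | Here |
|---|---|---|
| Network error | Unrolled random matrix products, then Minkowski and weighted Cauchy–Schwarz over time (Appendix A) | One triangle inequality |
| Local versus auxiliary iterate | Cited differentiability and smoothness of the conjugate | Quadratic growth, used twice |
| Progress of the auxiliary iterate | Descent lemma for the conjugate and Fenchel–Young inequality (Appendix B) | Completing a square |
| Assembly | Multi-term decomposition of the cumulative error (Section 4.2) | One conditional expectation |
| Privacy | Four cited DP lemmas | One second moment |

We also clarify two points. First, the pseudocode in [1] differs from the recursion analyzed there, and the bound is true only for the latter (Remark 1). Second, the particular $\delta$ computed inside the privacy proof of [1] is not valid in general (Remark 2).

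### 1.3 Outline

Section 2 fixes the setting. Section 3 states the algorithm and the theorems, and Section 4 proves them. Section 5 contains the two examples, on which the proofs do not depend. Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic setup

Norms are Euclidean unless marked otherwise, and $J=\mathbf 1\mathbf 1^T/n$. The assumptions and their numbering are those of [1].

**Assumption 1.** The function $h$ is proper, closed and $\mu$-strongly convex, where $\mu\ge0$. Every $l_i(\cdot,\xi)$ is convex on $\operatorname{dom}h$.

We fix a function $d\ge0$ that is $1$-strongly convex on $\operatorname{dom}h$. The minimizers defining the algorithm are taken to exist, as they do when $d$ is closed.

### 2.2 Threat model and DP

The attacker sees $Z=\{z_i^{(t)}:i\le n,\ t\le T\}$, the dual variables of all nodes. Two datasets are neighbors if they differ in one sample. The algorithm is $(\varepsilon,\delta)$-DP if
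$$
\Pr[Z\in S\mid D]\le e^\varepsilon\Pr[Z\in S\mid D']+\delta
$$
for all neighbors $D,D'$ and all measurable sets $S$.

## 3 Differentially private DDA algorithm

### 3.1 Node subsampling

In round $t$, a uniformly random set $\mathcal N^{(t)}$ of $n\iota$ nodes is active, where $\iota\in(0,1]$. Let $\eta_i^{(t)}$ be the indicator of $i\in\mathcal N^{(t)}$. The nodes communicate through a random matrix $W^{(t)}\in[0,1]^{n\times n}$, with $w_{ii}^{(t)}=1$ for inactive $i$. The set and the matrix may depend on each other, but the pair is independent of the data and of earlier rounds.

**Assumption 2.** Each $W^{(t)}$ is doubly stochastic and independent of the past. For some $\beta\in(0,1)$ and all $t$, the spectral radius of $\mathbb E[W^{(t)T}W^{(t)}]-J$ is at most $\beta^2$.

### 3.2 Private DDA with perturbed subgradients

Let $a_t>0$ and $\gamma_t\ge0$ be non-decreasing. Put $A_t=\sum_{\tau\le t}a_\tau$, and suppose that $\lambda_t:=\mu\iota A_t+\gamma_t>0$. Starting from $z_i^{(1)}=0$, the recursion is
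$$
x_i^{(t)}=\arg\min_x\big\{\langle z_i^{(t)},x\rangle+\iota A_th(x)+\gamma_td(x)\big\},\tag{2}
$$
$$
z_i^{(t+1)}=\sum_{j=1}^nw_{ij}^{(t)}\big(z_j^{(t)}+a_t\eta_j^{(t)}\zeta_j^{(t)}\big),\qquad \zeta_j^{(t)}=\hat g_j^{(t)}+\nu_j^{(t)}.\tag{3}
$$
Here $\hat g_j^{(t)}$ is a subgradient of $l_j(\cdot,\xi)$ at $x_j^{(t)}$ for a uniformly drawn $\xi\in D_j$, and $\nu_j^{(t)}\sim\mathcal N(0,\sigma^2I)$. The sample indices and noises are independent of one another, of the past, and of $(\mathcal N^{(t)},W^{(t)})$.

**Remark 1.** Equations (2)–(3) are the recursion analyzed in [1], whose Appendix A uses (2) for every node and round. An inactive node has nothing to compute, since it can evaluate (2) when it wakes up. The pseudocode in [1] instead lets a node query the point stored at its previous activation. Section 5.1 shows that the error bound is false for that variant, so the theorem has to be read with (2).

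### 3.3 Privacy analysis

**Assumption 3.** Every $l_i(\cdot,\xi)$ is $L$-Lipschitz on $\operatorname{dom}h$. As in [1], this is understood to include $\|\hat g_i^{(t)}\|\le L$.

**Theorem 1.** *Let Assumption 3 hold and let $\varepsilon,\delta_0\in(0,1]$. If*
$$
\sigma^2\ge\frac{32\iota^2L^2T\log(2/\delta_0)}{q^2\varepsilon^2}\quad\text{and}\quad T\ge\frac{5q^2\varepsilon^2}{4\iota^2},
$$
*then $T$ rounds of the algorithm are $(\varepsilon,\delta)$-DP with*
$$
\delta=\sqrt{1-e^{-\kappa}}<1,\qquad \kappa=\frac{\varepsilon^2}{\iota\log(2/\delta_0)}.
$$

**Remark 2.** The statement in [1] asserts only that some $\delta\in(0,1]$ works, so Theorem 1 contains it. At the smallest admissible $\sigma$, the proof in [1] arrives at $\tilde\delta=1-(1-\varepsilon)(1-\iota\delta_0)^T$. If $\iota\log(2/\delta_0)\ge1$, then $\delta\le\varepsilon\le\tilde\delta$. For small $\iota$ the value $\tilde\delta$ can be invalid, because $Z$ reveals which nodes were active; see Section 5.2.

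### 3.4 Privacy–utility tradeoff

Let $\bar z^{(t)}=\frac1n\sum_iz_i^{(t)}$. Define $y^{(t)}$ by (2) with $\bar z^{(t)}$ in place of $z_i^{(t)}$, and put $\tilde y^{(t)}=A_t^{-1}\sum_{\tau\le t}a_\tau y^{(\tau)}$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\sigma\ge0$. For every $t\ge1$,*
$$
A_t\,\mathbb E[F(\tilde y^{(t)})-F(x^*)]\le\frac{\gamma_t}{\iota}d(x^*)+C\sum_{\tau=1}^t\frac{a_\tau^2}{\mu\iota A_\tau+\gamma_\tau},\tag{4}
$$
*where*
$$
C=\frac{\iota G^2}{2}+\frac{2\sqrt\iota\,LG}{1-\beta},\qquad G=\sqrt{L^2+m\sigma^2}.
$$

Since $G\le L+\sqrt m\,\sigma$, we have
$$
C\le M+\frac{m\iota\sigma^2}{2}+\frac{2\sqrt{m\iota}\,L\sigma}{1-\beta},\qquad M=\frac{\iota L^2}{2}+\frac{2\sqrt\iota\,L^2}{1-\beta}.\tag{5}
$$
The upper bound in (5) is the constant of [1, Theorem 2], so that theorem follows in full.

**Corollary 1.** *If in addition $\mu>0$, $a_t=t$ and $\gamma_t=0$, then*
$$
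\mathbb E[F(\tilde y^{(T)})-F(x^*)]\le\frac{12L^2}{\mu\iota(1-\beta)^2T}+\frac{4m\sigma^2}{\mu T}.
$$

The proof is in Appendix A. For $\sigma=0$ the rate is $\mathcal O(1/T)$. For the smallest $\sigma$ allowed in Theorem 1, the last term equals $128m\iota^2L^2\log(2/\delta_0)/(\mu q^2\varepsilon^2)$.

## 4 Proofs of main results

### 4.1 Proof of Theorem 1

Suppose that $D$ and $D'$ differ in the first sample of node 1. Consider the transcript that records $\mathcal N^{(t)}$, $W^{(t)}$ and $(\zeta_i^{(t)})_{i\in\mathcal N^{(t)}}$ for each round. It determines $Z$, and its first $t-1$ rounds determine every $x_i^{(t)}$. Let $P$ and $P'$ be its laws under $D$ and $D'$.

**One round.** Given the earlier transcript, round $t$ has the same law under $P$ and $P'$, except for $\zeta_1^{(t)}$ when node 1 is active. The two densities of $\zeta_1^{(t)}$ are
$$
p=\frac1q\sum_{j=1}^q\varphi_j,\qquad p'=p+\frac{\varphi_1'-\varphi_1}{q},
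$$
where each $\varphi$ is a Gaussian density with covariance $\sigma^2I$ and a mean of norm at most $L$. Two such densities $\varphi,\psi$ with means $u,v$ satisfy
$$
\int\frac{(\varphi-\psi)^2}{\psi}=e^{\|u-v\|^2/\sigma^2}-1\le\frac{8L^2}{\sigma^2}.
$$
Indeed, the hypotheses give $\sigma^2\ge40L^2\log2\ge4L^2$, and $e^s-1\le2s$ on $[0,1]$. By convexity, $1/p\le q^{-1}\sum_j1/\varphi_j$. Hence
$$
\int\frac{p'^2}{p}-1=\frac1{q^2}\int\frac{(\varphi_1'-\varphi_1)^2}{p}\le\frac2{q^3}\sum_{j=1}^q\int\frac{(\varphi_1'-\varphi_j)^2+(\varphi_1-\varphi_j)^2}{\varphi_j}\le\frac{32L^2}{q^2\sigma^2}.
$$

**All rounds.** The ratio $R=dP'/dP$ is the product of the one-round ratios, and node 1 is active with probability $\iota$. Conditioning round by round gives
$$
\mathbb E_PR^2\le\Big(1+\frac{32\iota L^2}{q^2\sigma^2}\Big)^T\le e^\kappa .
$$
Put $c=e^{-\kappa}$. For any event $S$, the Cauchy–Schwarz inequality and $\mathbb E_PR=1$ yield
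$$
P(S)-P'(S)\le\mathbb E_P[(1-cR)\mathbf 1_S]\le\sqrt{1-2c+c^2\,\mathbb E_PR^2}\le\sqrt{1-c}=\delta.\qquad\blacksquare
$$

### 4.2 Proof of Theorem 2

If $y$ minimizes a $\lambda$-strongly convex function $Q$, then
$$
Q(x)\ge Q(y)+\tfrac\lambda2\|x-y\|^2\quad\text{for all }x.\tag{6}
$$
To see this, apply the definition of strong convexity to $Q(y)\le Q(\alpha x+(1-\alpha)y)$, rearrange, divide by $\alpha$, and let $\alpha\downarrow0$.

**The network.** Let $\mathbf e^{(t)}$ and $\mathbf v^{(t)}$ be the matrices with rows $e_i^{(t)}=z_i^{(t)}-\bar z^{(t)}$ and $v_i^{(t)}=\eta_i^{(t)}\zeta_i^{(t)}$. Let $\theta^{(t)}=\frac1n\sum_iv_i^{(t)}$, and use the norm $\|\mathbf u\|_{\mathbb E}=(\frac1n\sum_i\mathbb E\|u_i\|^2)^{1/2}$. Then
$$
\|\mathbf v^{(t)}\|_{\mathbb E}^2\le\iota G^2,\qquad \mathbb E\|\theta^{(t)}\|^2\le\iota\|\mathbf v^{(t)}\|_{\mathbb E}^2\le\iota^2G^2.\tag{7}
$$
The first bound holds because $\eta_i^{(t)}$ is independent of $\zeta_i^{(t)}$ and $\mathbb E\|\zeta_i^{(t)}\|^2\le G^2$. The second is Cauchy–Schwarz over the $n\iota$ active rows.

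By (3) and double stochasticity,
$$
\bar z^{(t+1)}=\bar z^{(t)}+a_t\theta^{(t)},\qquad \mathbf e^{(t+1)}=(W^{(t)}-J)(\mathbf e^{(t)}+a_t\mathbf v^{(t)}).
$$
The matrix $W^{(t)}-J=(I-J)W^{(t)}$ is always non-expansive. It is also independent of $\mathbf e^{(t)}$, and its Gram matrix is $W^{(t)T}W^{(t)}-J$. So Assumption 2 and the triangle inequality give
$$
\|\mathbf e^{(t+1)}\|_{\mathbb E}\le\beta\|\mathbf e^{(t)}\|_{\mathbb E}+a_t\sqrt\iota\,G .
$$
Since $\mathbf e^{(1)}=0$ and $a_t$ is non-decreasing, induction gives
$$
\|\mathbf e^{(t)}\|_{\mathbb E}\le\frac{a_t\sqrt\iota\,G}{1-\beta}.\tag{8}
$$

**One step.** Set $V_0=0$, and for $t\ge1$ define
$$
Q_t(x)=\langle\bar z^{(t)},x-x^*\rangle+\iota A_t\big(h(x)-h(x^*)\big)+\gamma_td(x),
$$
$$
V_t=\inf_x\big\{Q_t(x)+a_t\langle\theta^{(t)},x-x^*\rangle\big\}.
$$
Taking $x=x^*$ shows that $V_t\le\gamma_td(x^*)$.

Fix $t$ and drop the superscript $(t)$. The function $Q_t$ is $\lambda_t$-strongly convex and is minimized at $y$. Because $d\ge0$ and $\gamma_t$ is non-decreasing, the update of $\bar z$ gives $Q_t(y)\ge V_{t-1}+\iota a_t(h(y)-h(x^*))$. Insert (6) into the definition of $V_t$ and complete the square in $x-y$. The result is
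$$
V_t\ge V_{t-1}+\iota a_t\big(h(y)-h(x^*)\big)+a_t\langle\theta,y-x^*\rangle-\frac{a_t^2\|\theta\|^2}{2\lambda_t}.\tag{9}
$$

The point $x_i$ minimizes $Q_t+\langle e_i,\cdot\rangle$. Adding (6) for this function to (6) for $Q_t$ gives $\lambda_t\|x_i-y\|^2\le\langle e_i,y-x_i\rangle$, so $\|x_i-y\|\le\|e_i\|/\lambda_t$.

Given the past, $y$ and the $x_i$ are fixed, and $\theta$ has mean $\frac\iota n\sum_ig_i$. Here $g_i$ is the conditional mean of $\hat g_i$, which is a subgradient of $f_i$ at $x_i$ of norm at most $L$. Therefore
$$
\langle g_i,y-x^*\rangle\ge f_i(x_i)-f_i(x^*)-L\|x_i-y\|\ge f_i(y)-f_i(x^*)-\frac{2L\|e_i\|}{\lambda_t}.\tag{10}
$$

Now take expectations in (9). They exist because $y$ is a Lipschitz function of $\bar z$ by the same use of (6), $h$ has an affine minorant, and $V_t$ is bounded above. With (10), (8) and (7), we obtain
$$
\mathbb EV_t-\mathbb EV_{t-1}\ge\iota a_t\,\mathbb E[F(y^{(t)})-F(x^*)]-\frac{\iota a_t^2}{\lambda_t}\Big(\frac{2\sqrt\iota\,LG}{1-\beta}+\frac{\iota G^2}{2}\Big).
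$$
The last bracket is $C$. Sum over the rounds, use $V_t\le\gamma_td(x^*)$, and divide by $\iota$. Since $A_tF(\tilde y^{(t)})\le\sum_{\tau\le t}a_\tau F(y^{(\tau)})$ by convexity, (4) follows. $\blacksquare$

## 5 Examples

In both examples $q=1$ and $a_t=\gamma_t=1$. In each round, a uniformly random pair of nodes is active and averages its messages, so $\iota=2/n$. Then $\mathbb E[W^TW]-J=(1-\frac1{n-1})(I-J)$, and Assumption 2 holds with $1/(1-\beta)\le2n$.

### 5.1 Stored query points violate the error bound

Consider the variant in Remark 1, where $x_i^{(t+1)}=x_i^{(t)}$ whenever node $i$ is inactive in round $t$. Fix any $\sigma\ge0$, and take $m=2$ and $n=48N$ with $N$ large. Let
$$
l_i(u)=96\,(u_1-2u_2-2)_+,\qquad d(u)=\tfrac12\|u-(2N,N)\|^2 .
$$
Let $h(u)=24N(u_1+u_2)$ on $\mathbb R_+^2$ and $h=\infty$ elsewhere. Then $x^*=0$, $F(x^*)=0$ and $d(x^*)=5N^2/2$. With either constant in (5), the bound (4) at $t=2N$ would give
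$$
\mathbb EF(\tilde y^{(2N)})\le30N^2+\mathcal O(\sqrt N).\tag{11}
$$

The loss vanishes near $x_i^{(1)}=(2N-1,N-1)$. A node therefore contributes a non-zero subgradient in round $s$ only if it is active then and was active earlier. This has probability at most $\iota^2(s-1)$. Subgradients have $\ell_1$-norm at most $288$. For $\tau\le2N$, the noise in $\bar z^{(\tau)}$ has variance $\mathcal O(1/N)$. Hence, uniformly in $\tau\le 2N$,
$$
\mathbb E\|\bar z^{(\tau)}\|_1\le288\,\iota^2\,\frac{(2N)^2}{2}+o(1)=1+o(1).
$$

Here $y^{(\tau)}=\big((2N-\tau,N-\tau)-\bar z^{(\tau)}\big)_+$, coordinatewise. Averaging over $\tau$ gives
$$
\mathbb E\|\tilde y^{(2N)}-w\|_1\le1+o(1),\qquad w=\Big(\frac{2N-1}{2},\frac{N-1}{4}\Big).
$$
We have $F(w)=30N^2+30N-192$, and $F$ is $(24N+192)$-Lipschitz on $\mathbb R_+^2$ in the $\ell_1$-norm. Thus
$$
\mathbb EF(\tilde y^{(2N)})\ge30N^2+6N-o(N),
$$
which contradicts (11) for large $N$.

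### 5.2 Visible activations invalidate $\tilde\delta$

Take $m=1$, $h(x)=d(x)=x^2/2$ and $l_i(x,\xi)=\xi x$ with $|\xi|\le1$. Node 1 holds $b\in\{1,-1\}$, and all other nodes hold $0$. The choices
$$
\varepsilon=\tfrac12,\qquad \delta_0=n^{-2},\qquad T=n^2,\qquad \sigma^2=512\log(2n^2)
$$
satisfy the hypotheses of Theorem 1, and $\tilde\delta\to\frac12$ as $n\to\infty$.

Almost surely, node 1 is active exactly when $z_1$ changes. The attacker can therefore compute
$$
U=\sum_{t<T}\eta_1^{(t)}\,n\big(\bar z^{(t+1)}-\bar z^{(t)}\big).
$$
The summands are independent, with mean $\iota b$ and second moment $\iota(1+2\sigma^2)$. So $\mathbb EU\sim2nb$ and $\operatorname{Var}U=\mathcal O(n\log n)$. By Chebyshev's inequality, $\Pr[U>0]$ tends to $1$ if $b=1$ and to $0$ if $b=-1$. Every valid $\delta$ must therefore tend to $1$, and $\tilde\delta$ is invalid for large $n$.

## 6 Conclusion

The error bound of [1] follows from quadratic growth at a minimizer and a one-step contraction of the disagreement. One argument covers convex and strongly convex regularizers and all admissible weights. It requires each node to form its query point when it wakes up.

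The privacy theorem follows from a second-moment bound. The exponent in that bound is proportional to $\iota T/(q^2\sigma^2)$, with a single power of $\iota$. A natural next question is whether a decentralized protocol that hides the activations can obtain the second power.

## Appendix A. Proof of Corollary 1

Here $A_T\ge T^2/2$ and $a_\tau^2/\lambda_\tau=2\tau/(\mu\iota(\tau+1))\le2/(\mu\iota)$. So (4) bounds the error by $4C/(\mu\iota T)$. By the inequality of arithmetic and geometric means,
$$
C\le\iota G^2+\frac{2L^2}{(1-\beta)^2}\le\iota m\sigma^2+\frac{3L^2}{(1-\beta)^2},
$$
and the claim follows. $\blacksquare$
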